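# Smoothing by mollifiers: a short proof of the Jongen–Stein theorem

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short proof of the smoothing theorem of Jongen and Stein. It concerns semi-infinite problems with $C^2$ data, a nonempty compact feasible set satisfying the extended Mangasarian–Fromovitz constraint qualification, and nondegenerate Karush–Kuhn–Tucker points. For small smoothing parameters, mollifying the lower level value function yields a nearby, regular and homeomorphic feasible set, and the Karush–Kuhn–Tucker points of both problems correspond one-to-one, with equal Morse indices. The proof of this correspondence rests on one Taylor expansion under the convolution integral and treats any number of active indices at once.

**Keywords** Semi-infinite optimization · Mollifier · Karush–Kuhn–Tucker point · Morse index · Rescaling

**AMS Subject Classification** 90C34 · 90C31 · 57R12

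## 1 Introduction

This article deals with the problem

$$SIP:\quad \min_{x\in\mathbb R^n} f(x)\quad\text{subject to}\quad g(x,y)\ge 0\ \text{ for all } y\in Y,$$

where $f$ and $g$ are real-valued $C^2$-functions, and the nonempty compact set $Y\subset\mathbb R^m$ is given by finitely many $C^2$-inequalities. In terms of

$$G(x)=\min_{y\in Y}g(x,y)$$

the feasible set is $M=\{x\mid G(x)\ge0\}$.

Jongen and Stein [14] replace the nonsmooth function $G$ by its mollification $G^\varepsilon$. They assume compactness of $M$, a constraint qualification, and nondegeneracy of the Karush–Kuhn–Tucker (KKT) points. For small $\varepsilon$ they show that the smoothing preserves the topology of $M$ and, up to a small displacement, the KKT points with their Morse indices. The last assertion is the hard one. In [14] it is proved for one active index, and the general case is the subject of a second article [15]. After the preliminaries of Sect. 2, we prove the whole result in Sect. 3, using no statement from [14] or [15]. Section 4 comments on the application to min–max digraphs.

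With several active indices, $D^2G^\varepsilon$ is of order $1/\varepsilon$ near a KKT point $\bar x$. The implicit function theorem therefore does not apply to the KKT system at $\varepsilon=0$. We substitute $x=\bar x+\varepsilon u$, after which the convolution kernel no longer depends on $\varepsilon$. Convolution with a fixed smooth kernel turns bounded convergence almost everywhere into $C^2$-convergence. Hence the pointwise Taylor expansion of $G$ gives a $C^2$-expansion of the smoothed Lagrangian. Its first term is the Lagrangian of a convex problem in the normal directions. Its second term is quadratic in the tangential directions, with the restricted Hessian of the original problem. Existence, uniqueness, nondegeneracy and the Morse index are all read off from this expansion.

No normal form for the constraints is needed, nor any formula for $D^2G^\varepsilon$, nor any differentiation of integrals over moving domains. The three assertions about the feasible set follow from one explicit homeomorphism, which also gives the rate $O(\varepsilon)$.

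The only earlier proof known to me is that of [14,15]. The text of [15] was not available to me, so the comparison relies on its description in [14], and individual steps below may have counterparts there. Related results for logarithmic smoothing of finite problems are found in [9,12], and smooth approximations of min-type Morse functions in [7].

Several of our tools are borrowed. Lemma 2.4 is a form of gradient consistency [2,5]. The transversal flow in Sect. 3.2 goes back to [8,16] and is also used in [14]. Rescaling at the width of the kernel is used in [11] for heat kernel smoothing near nonsmooth minimizers, and blow-ups of mollified vector fields are studied in [3]. Our convex limit problem is akin to the inversion of choice probabilities in random utility models [17,18]. The last step of the proof is an elementary case of the perturbation of a nondegenerate critical manifold (cf. [1]).

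## 2 Preliminaries

### 2.1 The feasible set and stationarity

Derivatives of real-valued functions are row vectors, and $B(x,r)$ is the open Euclidean ball. We put $Z=G^{-1}(0)$ and

$$Y_\star(x)=\{y\in Y\mid g(x,y)=G(x)\},\qquad \partial G(x)=\operatorname{conv}\{D_xg(x,y)\mid y\in Y_\star(x)\}.$$

The set $\partial G(x)$ is compact. The function $G$ is locally Lipschitz, and so it is differentiable almost everywhere. For $y\in Y_\star(z)$ the difference $g(\cdot,y)-G$ is minimal at $z$. At each point $z$ of differentiability this gives

$$\partial G(z)=\{DG(z)\}.\tag{2.1}$$

The *Extended Mangasarian–Fromovitz Constraint Qualification* (EMFCQ) at $x\in Z$ requires a vector $d$ with $ad>0$ for all $a\in\partial G(x)$. On $M\setminus Z$ it requires nothing. A point $x\in M$ is a *KKT point* with multiplier $\lambda\ge0$ if

$$Df(x)\in\lambda\,\partial G(x),\qquad \lambda\,G(x)=0.\tag{2.2}$$

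This is the usual notion, with $\lambda$ the sum of the multipliers of the active indices.

### 2.2 The Reduction Ansatz and nondegeneracy

The *Reduction Ansatz* at $\bar x\in Z$ asks that each global minimizer of $g(\bar x,\cdot)$ on $Y$ satisfy linear independence of the active gradients, strict complementarity, and the second order sufficient condition. By the classical Reduction Lemma [10,19] there are then finitely many such minimizers. For $x$ near $\bar x$ they extend to local minimizers $y^1(x),\dots,y^p(x)$, which include all points of $Y_\star(x)$. The functions $G_i(x)=g(x,y^i(x))$ are $C^2$, vanish at $\bar x$, and satisfy $DG_i(x)=D_xg(x,y^i(x))$. Thus, near $\bar x$,

$$G=\min_{1\le i\le p}G_i,\qquad \partial G(x)=\operatorname{conv}\{DG_i(x)\mid G_i(x)=G(x)\}.\tag{2.3}$$

Let $L(\mu,x)=f(x)-\sum_i\mu_iG_i(x)$ and $T=\bigcap_i\ker DG_i(\bar x)$.

**Definition 2.1** A KKT point $\bar x\in Z$ is *nondegenerate* if it satisfies the Reduction Ansatz and

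(a) the $DG_i(\bar x)$ are linearly independent,

(b) $Df(\bar x)=\sum_i\bar\mu_iDG_i(\bar x)$ with all $\bar\mu_i>0$,

(c) the form $Q=D_x^2L(\bar\mu,\bar x)|_T$ is nonsingular.

A KKT point $\bar x\notin Z$ is nondegenerate if $Q=D^2f(\bar x)$ is nonsingular. In both cases the *Morse index* counts the negative eigenvalues of $Q$.

For a problem with one smooth constraint the same definition applies, with $p=1$ and with this constraint as $G_1$. We will use a standard fact on bordered matrices.

**Lemma 2.2** ([4]) *Let $S$ be a symmetric $(n,n)$-matrix and $N$ a $(p,n)$-matrix of rank $p$. Then*

$$\begin{pmatrix}0&-N\\-N^\top&S\end{pmatrix}$$

*has the same nullity as the form $S|_{\ker N}$, and exactly $p$ more negative eigenvalues.*

Given (a) and (b), condition (c) thus holds with Morse index $k$ if and only if the full Hessian $D^2L(\bar\mu,\bar x)$ is nonsingular with $k+p$ negative eigenvalues.

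### 2.3 Mollifiers

Let $\eta$ be the standard mollifier. It equals a constant multiple of $\exp(1/(\|x\|^2-1))$ on $B(0,1)$, vanishes elsewhere, and has integral one. For $\varepsilon>0$ put $\eta_\varepsilon(x)=\varepsilon^{-n}\eta(x/\varepsilon)$ and

$$G^\varepsilon(x)=(\eta_\varepsilon*G)(x)=\int\eta_\varepsilon(x-z)\,G(z)\,dz.$$

This function is $C^\infty$. Since $G$ is locally Lipschitz, we have (cf. [6])

$$G^\varepsilon-G=O(\varepsilon)\ \text{ uniformly on compact sets},\qquad DG^\varepsilon=\eta_\varepsilon*DG.\tag{2.4}$$

As $G$ has constant sign on any ball that misses $Z$, we also have

$$G^\varepsilon(x)\,G(x)>0\quad\text{whenever } B(x,\varepsilon)\cap Z=\emptyset.\tag{2.5}$$

Convergence in $C^k_{loc}$ means uniform convergence on compact sets of all derivatives of order at most $k$.

**Lemma 2.3** *Let measurable functions $q_\varepsilon$ converge to $q$ almost everywhere as $\varepsilon\to0$, and let them be uniformly bounded on each compact set for small $\varepsilon$. Then $\eta*q_\varepsilon\to\eta*q$ in $C^2_{loc}$.*

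*Proof* For $\|u\|\le r$ and any multi-index $\alpha$,

$$|\partial^\alpha(\eta*(q_\varepsilon-q))(u)|\le\max|\partial^\alpha\eta|\int_{B(0,r+1)}|q_\varepsilon-q|\,dz.$$

The right-hand side tends to zero by dominated convergence. □

**Lemma 2.4** *Let $\bar x\in\mathbb R^n$ and $\delta>0$. There is some $r>0$ such that, for $x\in B(\bar x,r)$ and $0<\varepsilon<r$, the set $\partial G(\bar x)+\overline{B(0,\delta)}$ contains both $\partial G(x)$ and $DG^\varepsilon(x)$.*

*Proof* This set is closed and convex. Since $Y$ is compact and $Y_\star$ has a closed graph, it contains $\partial G(z)$ for all $z$ in some ball $B(\bar x,2r)$. By (2.1) and (2.4), $DG^\varepsilon(x)$ is an average of its elements. □

## 3 The smoothing theorem

### 3.1 Main results

The hypotheses are those of [14], and we keep the numbering used there.

**Assumption 3.1** $M$ is compact and not empty.

**Assumption 3.2** Each point of $M$ satisfies EMFCQ.

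**Assumption 3.3** Each KKT point of *SIP* is nondegenerate.

Let $SIP^\varepsilon$ be the problem of minimizing $f$ over $M^\varepsilon=\{x\mid G^\varepsilon(x)\ge0\}$.

**Theorem 3.4** *Under Assumptions 3.1 and 3.2, the Hausdorff distance between $M^\varepsilon$ and $M$ is $O(\varepsilon)$ as $\varepsilon\to0$.*

**Theorem 3.5** *Under Assumptions 3.1 and 3.2, and for small $\varepsilon>0$, the derivative $DG^\varepsilon$ is nonzero at every zero of $G^\varepsilon$. That is, all points of $M^\varepsilon$ satisfy EMFCQ.*

**Theorem 3.6** *Under Assumptions 3.1 and 3.2, and for small $\varepsilon>0$, some homeomorphism of $\mathbb R^n$ maps $M$ onto $M^\varepsilon$.*

**Theorem 3.7** *Let Assumptions 3.1–3.3 hold.*

(a) *SIP has only finitely many KKT points.*

(b) *If a neighborhood of each of them is given, then for small $\varepsilon>0$ these neighborhoods cover all KKT points of $SIP^\varepsilon$.*

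(c) *Let $\bar x$ be a KKT point of SIP, and let $U$ be a neighborhood of $\bar x$ whose closure contains no other one. For small $\varepsilon>0$ the problem $SIP^\varepsilon$ has exactly one KKT point $x^\varepsilon$ in $U$. It is nondegenerate and has the Morse index of $\bar x$. Furthermore, $x^\varepsilon=\bar x+\varepsilon\bar u+o(\varepsilon)$ for some $\bar u\in\mathbb R^n$.*

Theorems 3.4–3.6 are proved together in Sect. 3.2, Theorem 3.7(a) and (b) in Sect. 3.3, and Theorem 3.7(c) in Sect. 3.4.

### 3.2 Convergence, regularity and homeomorphy of $M^\varepsilon$

*Proof of Theorems 3.4–3.6* For each $\bar x\in Z$, EMFCQ provides a vector $\bar d$ with $a\bar d\ge2$ for all $a\in\partial G(\bar x)$. By Lemma 2.4, $DG^\varepsilon\bar d\ge1$ holds on a fixed neighborhood of $\bar x$ for all small $\varepsilon$. Cover the compact set $Z$ by finitely many such neighborhoods and combine their vectors by a partition of unity. This gives a smooth vector field $d$ with compact support and a neighborhood $V$ of $Z$ such that

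$$DG^\varepsilon(x)\,d(x)\ge1\quad\text{for all } x\in V\text{ and all small }\varepsilon.\tag{3.1}$$

Let $\Phi_t$ be the flow of $d$, and choose $\tau>0$ with $\Phi_t(Z)\subset V$ for $|t|\le2\tau$. For $z\in Z$ the function $t\mapsto G^\varepsilon(\Phi_t(z))$ increases at rate at least one on $[-2\tau,2\tau]$. Letting $\varepsilon\to0$, we get the same for $G$. Hence $G(\Phi_t(z))$ has the sign of $t$ on this interval.

It follows that $(z,t)\mapsto\Phi_t(z)$ is injective on $Z\times[-\tau,\tau]$, and thus a homeomorphism onto a compact set $K\subset V$. By the sign property and the intermediate value theorem, the image of $Z\times(-\tau,\tau)$ is the open set

$$W=\{x\mid G(\Phi_{-\tau}(x))<0<G(\Phi_\tau(x))\}.$$

Let $\varepsilon$ also be less than the distance from $Z$ to $\mathbb R^n\setminus W$. By (2.5), $G^\varepsilon$ and $G$ have the same nonzero sign outside $W$. All zeros of $G^\varepsilon$ therefore lie in $V$, and (3.1) gives Theorem 3.5.

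Since $\Phi_{\pm\tau}(z)\notin W$, the function $t\mapsto G^\varepsilon(\Phi_t(z))$ has exactly one zero $\sigma(z)$ in $[-\tau,\tau]$, and $|\sigma(z)|<\tau$. The function $\sigma$ is continuous because its graph is compact. Moreover, $|\sigma(z)|\le|G^\varepsilon(z)|=O(\varepsilon)$ uniformly on $Z$. Define

$$h(\Phi_t(z))=\Phi_{t+(1-|t|/\tau)\sigma(z)}(z)\ \text{ on } K,\qquad h(x)=x\ \text{ outside } W.$$

The change of time is an increasing bijection of $[-\tau,\tau]$ that sends $0$ to $\sigma(z)$. So the first formula defines a homeomorphism of $K$ that fixes $K\setminus W$ pointwise and maps $M\cap K$ onto $M^\varepsilon\cap K$. Outside $W$ the sets $M$ and $M^\varepsilon$ agree. This proves Theorem 3.6. Finally, $h$ moves no point by more than $\max|\sigma|\cdot\max\|d\|=O(\varepsilon)$, which proves Theorem 3.4. □

### 3.3 Location of the KKT points

From now on Assumptions 3.1–3.3 hold. In the next lemma we admit $\varepsilon=0$, with $G^0=G$ and $SIP^0=SIP$.

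**Lemma 3.8** *Let $0\le\varepsilon_\nu\to0$, and let $x^\nu$ be a KKT point of $SIP^{\varepsilon_\nu}$ with multiplier $\lambda_\nu$. Then, along a subsequence, $\lambda_\nu$ is bounded and $x^\nu=\bar x+O(\varepsilon_\nu)$ for some KKT point $\bar x$ of SIP.*

*Proof* We drop the index $\nu$ and pass to subsequences freely. By (2.5), $x$ lies within distance $\varepsilon$ of $M$, so we may assume $x\to\bar x\in M$. We have $Df(x)=\lambda a$, where $a=DG^\varepsilon(x)$ if $\varepsilon>0$ and $a\in\partial G(x)$ if $\varepsilon=0$. By Lemma 2.4 we may assume $a\to\bar a\in\partial G(\bar x)$.

*Case 1: $G(\bar x)>0$.* Eventually $\lambda=0$ and $Df(x)=0$. So $\bar x$ is a KKT point. Since $D^2f(\bar x)$ is nonsingular, eventually $x=\bar x$.

*Case 2: $G(\bar x)=0$.* EMFCQ gives $\bar a\ne0$. Hence $\lambda=\|Df(x)\|/\|a\|$ converges, and $\bar x$ is a KKT point. We use the notation of Sect. 2.2 and claim that there are $\mu_i\ge0$ with sum $\lambda$ such that

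$$Df(x)=\sum_i\mu_iDG_i(x)+O(\varepsilon),\tag{3.2}$$

and such that $\mu_i>0$ only if $G_i-G$ has a zero within distance $\varepsilon$ of $x$.

For $\varepsilon=0$ this follows from (2.2) and (2.3). For $\varepsilon>0$ let $E_i$ be the part of $B(x,\varepsilon)$ on which $i$ is the first index with $G_i=G$, and put

$$\mu_i=\lambda\int_{E_i}\eta_\varepsilon(x-z)\,dz.$$

By (2.1) and (2.3), $DG(z)=DG_i(z)=DG_i(x)+O(\varepsilon)$ almost everywhere on $E_i$. The claim now follows from (2.4).

By (3.2) and linear independence, $\mu\to\bar\mu$. Eventually, then, all $\mu_i$ are positive, and Lipschitz continuity gives $G_i(x)-G(x)=O(\varepsilon)$ for every $i$. Also $\lambda>0$, so that $G^\varepsilon(x)=0$ and $G(x)=O(\varepsilon)$. Together with (3.2), this says that the full derivative of $L$ satisfies

$$DL(\mu,x)=O(\varepsilon).$$

The $C^1$-map $DL$ vanishes at $(\bar\mu,\bar x)$, where its Jacobian is nonsingular by Lemma 2.2. It thus has a Lipschitz local inverse, and $x-\bar x=O(\varepsilon)$ follows. □

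*Proof of Theorem 3.7(a) and (b)* With $\varepsilon_\nu=0$, Lemma 3.8 shows that each sequence of KKT points of *SIP* has a constant subsequence. This gives (a). If (b) failed, there would be KKT points of problems $SIP^{\varepsilon_\nu}$, $\varepsilon_\nu\to0$, outside all the given neighborhoods. Lemma 3.8 excludes this. □

### 3.4 Correspondence of KKT points and Morse indices

Fix a KKT point $\bar x\in Z$. Mollification commutes with rigid motions, so we may assume $\bar x=0$ and $T=\{0\}\times\mathbb R^{n-p}$. We may also assume $f(0)=0$. Write $u=(s,t)\in\mathbb R^p\times\mathbb R^{n-p}$, where $t$ is absent if $p=n$. Put

$$a_i=DG_i(0),\qquad c=Df(0)=\sum_i\bar\mu_ia_i,\qquad \ell(z)=\min_ia_iz.$$

The disjoint open cones $P_i=\{z\mid a_iz<a_jz\text{ for all }j\ne i\}$ cover $\mathbb R^n$ up to finitely many hyperplanes. Define

$$\phi=\eta*\ell,\qquad w_i(u)=\int_{P_i}\eta(u-z)\,dz.$$

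Then $\phi$ is smooth and concave, $\phi-\ell$ is bounded, and

$$D\phi=\sum_iw_ia_i,\qquad w_i\ge0,\qquad\sum_iw_i=1.\tag{3.3}$$

**Lemma 3.9** *If all $w_i(u)$ are positive and $e\in\mathbb R^n$ satisfies $e^\top D^2\phi(u)e=0$, then $a_1e=\dots=a_pe$.*

*Proof* Each cone $P_i$ meets $B(u,1)$. We can thus choose $\delta\in(0,1)$ and points $z^i\in B(u,1-\delta)$ with $B(z^i,\delta)\subset P_i$. The smooth concave function $\psi=\eta_\delta*\ell$ satisfies $D\psi(z^i)=a_i$.

Let $z\in B(u,1-\delta)$. The support of $\eta_\delta(\cdot+z-u)$ is a compact subset of $B(0,1)$, so the kernel $\eta-\kappa\,\eta_\delta(\cdot+z-u)$ is nonnegative for some $\kappa>0$. Its convolution with $\ell$, namely $\phi-\kappa\,\psi(\cdot+z-u)$, is therefore concave. This gives

$$0=e^\top D^2\phi(u)e\le\kappa\,e^\top D^2\psi(z)e\le0.$$

As $D^2\psi(z)$ is semidefinite, $D^2\psi(z)e=0$. Hence $D\psi\,e$ is constant on $B(u,1-\delta)$, and its value at $z^i$ is $a_ie$. □

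None of $a_i$, $c$, $\ell$, $\phi$, $w_i$ depends on $t$, and we also regard them as functions of $s$. The numbers $a_1s,\dots,a_ps$ are then linear coordinates on $\mathbb R^p$. With $\xi=(\lambda,s)\in\mathbb R\times\mathbb R^p$, let

$$\Lambda(\xi)=cs-\lambda\phi(s).$$

**Lemma 3.10** *The function $\Lambda$ has exactly one critical point $\bar\xi=(\bar\lambda,\bar s)$. It satisfies $\bar\lambda>0$ and $\bar\lambda w_i(\bar s)=\bar\mu_i$ for all $i$. The matrix $A=D^2\Lambda(\bar\xi)$ is nonsingular with exactly one negative eigenvalue.*

*Proof* By (3.3), $(\lambda,s)$ is critical if and only if $\phi(s)=0$ and $\lambda w_i(s)=\bar\mu_i$ for all $i$. This forces $\lambda=\bar\lambda:=\sum_i\bar\mu_i>0$. Since $c\ne0$ and $D\phi$ never vanishes, the critical set is $\{\bar\lambda\}\times\Sigma$, where $\Sigma$ is the solution set of the convex problem

$$\min_{s\in\mathbb R^p}\ cs\quad\text{subject to}\quad\phi(s)\ge0.$$

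Because $\phi-\ell$ is bounded, this problem is feasible, and all coordinates $a_is$ are bounded below on its feasible set. The objective is a positive combination of these coordinates, so its feasible lower level sets are compact. Hence the critical set is nonempty and convex.

Let $(\bar\lambda,s)$ be critical, and let $0\ne e\in\mathbb R^p$ satisfy $D\phi(s)e=0$, that is, $\sum_i\bar\mu_ia_ie=0$. The numbers $a_ie$ are not all equal, since they would then all vanish. Concavity and Lemma 3.9 give $-\bar\lambda\,e^\top D^2\phi(s)e>0$. By Lemma 2.2, $D^2\Lambda(\bar\lambda,s)$ is nonsingular with one negative eigenvalue. In particular all critical points are isolated, so the convex critical set is a single point. □

Next we expand the rescaled Lagrangian of $SIP^\varepsilon$,

$$\Lambda_\varepsilon(\xi,t)=\frac{f(\varepsilon u)-\lambda\,G^\varepsilon(\varepsilon u)}{\varepsilon},\qquad(\xi,t)=(\lambda,s,t)=(\lambda,u).$$

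**Lemma 3.11** *We have $\Lambda_\varepsilon(\xi,t)=\Lambda(\xi)+\varepsilon R_\varepsilon(\xi,t)$, where $R_\varepsilon$ converges in $C^2_{loc}$, as $\varepsilon\to0$, to a function $R$ with $D_t^2R(\bar\xi,t)=Q$ for all $t$.*

*Proof* Put $q_\varepsilon(z)=\varepsilon^{-2}(G(\varepsilon z)-\varepsilon\ell(z))$. On any compact set and for small $\varepsilon$, (2.3) and Taylor's formula give

$$|q_\varepsilon(z)|\le\varepsilon^{-2}\max_i|G_i(\varepsilon z)-\varepsilon a_iz|=O(1).$$

For fixed $z\in P_i$ and small $\varepsilon$ we have $G(\varepsilon z)=G_i(\varepsilon z)$, so $q_\varepsilon(z)$ tends to $q(z):=\frac12z^\top D^2G_i(0)z$. Now

$$G^\varepsilon(\varepsilon u)=\int\eta(u-z)\,G(\varepsilon z)\,dz=\varepsilon\,\phi(u)+\varepsilon^2(\eta*q_\varepsilon)(u).$$

By Lemma 2.3 and $f\in C^2$, the remainder

$$R_\varepsilon=\varepsilon^{-2}(f(\varepsilon u)-\varepsilon cu)-\lambda\,(\eta*q_\varepsilon)(u)$$

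converges in $C^2_{loc}$ to $R=\frac12u^\top D^2f(0)u-\lambda\,(\eta*q)(u)$. In the formula

$$(\eta*q)(u)=\frac12\sum_i\int_{\{z\,\mid\,u-z\in P_i\}}\eta(z)\,(u-z)^\top D^2G_i(0)(u-z)\,dz$$

the domains of integration do not depend on $t$. Therefore, by Lemma 3.10,

$$D_t^2R(\bar\xi,t)=\Big(D^2f(0)-\sum_i\bar\lambda w_i(\bar s)\,D^2G_i(0)\Big)\Big|_T=Q.\qquad\square$$

*Proof of Theorem 3.7(c)* Suppose first that $G(\bar x)>0$. For small $\varepsilon$ both problems are unconstrained on a fixed neighborhood of $\bar x$, in which $\bar x$ is the only critical point of $f$. By Lemma 3.8 the assertion holds with $x^\varepsilon=\bar x$.

Now let $\bar x=0\in Z$ as above. By Lemma 3.8 and the choice of $U$, there is some $\rho$ such that, for small $\varepsilon$, each KKT point $x=\varepsilon u\in U$ of $SIP^\varepsilon$ and its multiplier satisfy

$$\|(\lambda,u)\|\le\rho.$$

Indeed, a sequence along which $\varepsilon\to0$ and this norm tends to infinity would contradict the lemma. As $Df(0)\ne0$, the multiplier is positive for small $\varepsilon$, so the constraint is active. Thus $(\lambda,u)$ is a critical point of $\Lambda_\varepsilon$ or, equivalently, a zero of

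$$H_\varepsilon=(D\Lambda+\varepsilon D_\xi R_\varepsilon,\ D_tR_\varepsilon)^\top.$$

By Lemma 3.11, $H_\varepsilon$ converges in $C^1_{loc}$ to $H=(D\Lambda,\ D_tR)^\top$. The first component of $H$ vanishes exactly for $\xi=\bar\xi$. The second is then affine in $t$, with nonsingular linear part $Q$. Hence $H$ has a single zero $\bar\omega=(\bar\lambda,\bar u)$, and its Jacobian there,

$$J=\begin{pmatrix}A&0\\ *&Q\end{pmatrix},$$

is nonsingular.

Enlarge $\rho$ so that $\|\bar\omega\|<\rho$, and take any sufficiently small closed ball around $\bar\omega$. For small $\varepsilon$ the map $\omega\mapsto\omega-J^{-1}H_\varepsilon(\omega)$ is a contraction of this ball into itself. By uniform convergence, $H_\varepsilon$ has no zero in the rest of $\overline{B(0,\rho)}$. So $H_\varepsilon$ has exactly one zero $(\lambda^\varepsilon,u^\varepsilon)$ in $\overline{B(0,\rho)}$, and this zero tends to $\bar\omega$. In particular $\lambda^\varepsilon>0$, and

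$$x^\varepsilon=\varepsilon u^\varepsilon=\varepsilon\bar u+o(\varepsilon)$$

is the unique KKT point of $SIP^\varepsilon$ in $U$.

Let $k$ be the Morse index of $\bar x$. Divide the rows and the columns of $D^2\Lambda_\varepsilon(\lambda^\varepsilon,u^\varepsilon)$ that belong to $t$ by $\sqrt\varepsilon$. The resulting congruent matrix satisfies

$$\begin{pmatrix}D^2\Lambda+\varepsilon D_\xi^2R_\varepsilon&\sqrt\varepsilon\,D^2_{\xi t}R_\varepsilon\\ \sqrt\varepsilon\,D^2_{t\xi}R_\varepsilon&D_t^2R_\varepsilon\end{pmatrix}\longrightarrow\begin{pmatrix}A&0\\0&Q\end{pmatrix}\qquad(\varepsilon\to0).$$

For small $\varepsilon$ it is therefore nonsingular with $k+1$ negative eigenvalues. The same holds for the full Hessian of $f(x)-\lambda G^\varepsilon(x)$ at $(\lambda^\varepsilon,x^\varepsilon)$, since this function differs from $\Lambda_\varepsilon$ by a positive factor and a linear change of variables. By Theorem 3.5 and Lemma 2.2, applied with one constraint, $x^\varepsilon$ is nondegenerate with Morse index $k$. □

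## 4 A remark on the min–max digraph

In addition to Assumptions 3.1–3.3, let $M$ be connected and let all KKT points of $-f$ on $M$ be nondegenerate. Apply Theorems 3.5 and 3.6, and apply Theorem 3.7 to both $f$ and $-f$. For small $\varepsilon$ the set $M^\varepsilon$ is then compact and connected, it satisfies EMFCQ, and all KKT points of $\pm f$ on it are nondegenerate. These are the properties from which Jongen and Stein [14, Sect. 4] obtain strong connectedness of the min–max digraph of $SIP^\varepsilon$ for generic Riemannian metrics. That last step is an application of their earlier theorem on finite problems [13], which is not reproved here.
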